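# The cost of sampling hierarchies of normalized random measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Lijoi, Prünster and Rigon (2020) proposed a Gibbs sampler for hierarchies with a Pitman–Yor root and normalized random measures in the groups. It requires explicit finite-dimensional densities. We show that such densities do not guarantee efficient sampling, and that within a tempered family of Lévy intensities the worst-case cost is decided by the behaviour at the origin. Suppose that the group-level intensity has an exponential moment and a density that is regularly varying at zero with index $-1-\sigma$, where $0<\sigma<1$. Then, unless NP = RP, no polynomial-time algorithm can draw one observation from the predictive distribution within a certain constant total variation error. This holds for directly observed data and for a Gaussian location mixture, with the root either untruncated or truncated above the number of distinct observations. It covers the normalized inverse-Gaussian process. Conversely, let the intensity be $s^{-1}e^{-\chi(s)}$, with $\chi$ efficiently computable and $\chi'$ bounded away from zero and infinity. For directly observed data, rational hyperparameters and an untruncated root, we sample the posterior of the root weights in polynomial time.

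**Keywords:** Bayesian nonparametrics; Computational complexity; Hierarchical processes; Normalized inverse-Gaussian process; Normalized random measures.

## 1 Introduction

Observations collected in $d$ related groups are commonly treated as partially exchangeable. A convenient way to share information is to centre the group distributions on a common discrete random measure. The best known example is the hierarchical Dirichlet process (HDP) of Teh et al. (2006), and Camerlenghi et al. (2019) developed the distribution theory beyond the Dirichlet case. This paper concerns the hierarchical NRMI-PY process of Lijoi et al. (2020),

$$
(X_{li}\mid\tilde p_l)\overset{\rm ind}{\sim}\tilde p_l,\qquad
(\tilde p_l\mid\tilde p_0)\overset{\rm iid}{\sim}{\rm NRMI}(c,\rho,\tilde p_0),\qquad
\tilde p_0\sim{\rm PY}_H(\sigma_0,c_0,P_0).\tag{1}
$$

Each $\tilde p_l$ is a homogeneous normalized random measure with independent increments. The root is a Pitman–Yor process with $0\le\sigma_0<1$, $c_0>-\sigma_0$ and diffuse $P_0$. Its stick-breaking construction is stopped at $H$ atoms, and $H=\infty$ gives the untruncated model.

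Lijoi et al. (2020) take $H$ finite and obtain a blocked Gibbs sampler. The main restriction they identify is that the finite-dimensional densities of the NRMI must be explicit, as they are for the Dirichlet, normalized inverse-Gaussian and $1/2$-stable processes. Their evidence on running time is empirical. For the HDP, Das et al. (2025) later gave another blocked sampler, and Catalano and Del Sole (2025) gave an exact sampler under a gamma hyperprior. We ask for which intensities $\rho$ any sampler, marginal or conditional, can be efficient on all data sets.

Theorem 1 gives a negative answer, assuming NP $\ne$ RP, for every intensity with a power-law density of index $\sigma\in(0,1)$ at zero and an exponential moment. The hyperparameters are fixed, the data may be observed without noise, and the task is only to predict one observation with constant accuracy. Theorem 2 gives a positive answer for an infinite-dimensional class of intensities that behave like $s^{-1}$ at zero. Together they classify the tempered intensities of Definition 2. Neither proof uses an explicit density or a Gibbs-type partition structure.

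The closest published lower bound we know of is due to Sontag and Roy (2011). They prove that maximum a posteriori inference in latent Dirichlet allocation is NP-hard, and that sampling is NP-hard in one restricted setting. There the difficulty lies in allocating words to overlapping topics supplied with the input. Here it is present even when every allocation is known. We pass from likelihood maximization to sampling by replicating the data, as in Tosh and Dasgupta (2019), and we reduce from the problem of Håstad (2001). That attractive interactions can become hard under a global constraint is familiar from the fixed-magnetization Ising model (Carlson et al., 2022). Our algorithm enumerates a few troublesome coordinates and samples the rest, a strategy used for Ising models by Koehler et al. (2022).

Section 2 collects the background. Section 3 states the results for model (1), and Section 4 extends the lower bound to mixtures. Proofs are in the Appendix.

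## 2 Preliminaries and background

### 2.1 Normalized random measures

Let $c>0$, and let $\rho$ be an infinite measure on $(0,\infty)$ with $\int\min(s,1)\rho(ds)<\infty$. One obtains ${\rm NRMI}(c,\rho,P)$ by normalizing the points of a Poisson process with intensity $c\rho$ and placing them at iid locations drawn from $P$ (Regazzini et al., 2003). We write $(\xi_t)_{t\ge0}$ for the driftless subordinator with Lévy measure $c\rho$, and put

$$
\psi(u)=c\int(1-e^{-us})\rho(ds),\qquad \tau_j(u)=c\int s^je^{-us}\rho(ds).
$$

Constant factors in $\rho$ are absorbed into $c$.

**Definition 1.** *The intensity $\rho$ is a light-tailed power law of index $\sigma\in(0,1)$ if near zero it has a density that is regularly varying with index $-1-\sigma$, and $\int_1^\infty e^{bs}\rho(ds)<\infty$ for some $b>0$.*

**Definition 2.** *The intensity $\rho$ is tempered of index $\sigma\in[0,1)$ if $\rho(ds)=s^{-1-\sigma}e^{-\chi(s)}ds$, where $\chi$ is absolutely continuous, $\chi(0)=0$ and $0<b_1\le\chi'\le b_2<\infty$.*

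A tempered intensity of positive index satisfies Definition 1.

**Example 1 (Positive index).** The generalized gamma intensity $s^{-1-\sigma}e^{-bs}$, with $b>0$, is tempered. For $\sigma=1/2$ it gives the normalized inverse-Gaussian process (Lijoi et al., 2005). Definition 1 also allows bounded support, as for the stable-beta intensity of Teh and Görür (2009).

**Example 2 (Index zero).** The gamma intensity is tempered of index zero. So are the generalized Dirichlet intensity $s^{-1}\sum_{j=1}^{J}e^{-js}$ (Regazzini et al., 2003) and the Bessel intensity $s^{-1}e^{-\omega s}I_0(s)$ with $\omega>1$ (Argiento et al., 2016).

### 2.2 NRMI with an atomic base measure

Suppose that the base measure gives weights $\pi=(\pi_1,\dots,\pi_k)$ to $k$ specified values. Write $|\pi|=\sum_{h=1}^k\pi_h$, $\pi_0=1-|\pi|$ and $\Delta_k=\{\pi\ge0:|\pi|\le1\}$. Define

$$
q_n(t;u)=\mathbb E\frac{(u\xi_t)^ne^{-u\xi_t}}{n!}
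=e^{-t\psi(u)}\sum_{j=0}^n\frac{(t\psi(u))^j}{j!}\,p_u^{*j}(n),
\qquad p_u(i)=\frac{u^i\tau_i(u)}{i!\,\psi(u)},\quad i\ge1.\tag{2}
$$

The second expression is the compound Poisson form of the first. By Fubini's theorem,

$$
\int_0^\infty q_n(t;u)\frac{du}{u}\le\frac1n,\qquad n\ge1.\tag{3}
$$

A group of size $n$ is described by its counts $\mathbf n=(n_1,\dots,n_k)$, with support $S=\{h:n_h>0\}$. The usual gamma integral for the normalizing constant (James et al., 2009) gives the probability of an ordered sample with these counts:

$$
L_{\mathbf n}(\pi)=\frac{\prod_hn_h!}{\Gamma(n)}\int_0^\infty e^{-\pi_0\psi(u)}\prod_{h=1}^kq_{n_h}(\pi_h;u)\frac{du}{u}
=Q_{\mathbf n}(\pi)\prod_{h\in S}\pi_h.\tag{4}
$$

By (2), $Q_{\mathbf n}$ is a polynomial in $(\pi_h)_{h\in S}$ with nonnegative coefficients, and $L_{\mathbf n}$ has degree at most $n$. Restricting the integral to $1\le u\le2$ shows that, for a constant $C$ depending on $(c,\rho)$,

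$$
Q_{\mathbf n}(\pi)\ge Q_{\mathbf n}(0)=\frac1{\Gamma(n)}\int_0^\infty u^{n-1}e^{-\psi(u)}\prod_{h\in S}\tau_{n_h}(u)\,du\ge\frac{e^{-Cn}}{\Gamma(n)}.\tag{5}
$$

A group consisting of one observation of value $h$ has likelihood $\pi_h$.

### 2.3 Two results on computation

Running times are measured against the total number $N$ of observations, with the hyperparameters held fixed. The assumption NP $\ne$ RP says that satisfiability has no randomized polynomial-time algorithm. We use two known results.

**Fact 1** (Håstad, 2001, Theorem 5.4 and its proof). *Fix $\eta\in(0,1/4)$. A Boolean formula can be mapped in polynomial time to a system of equations $x_ix_jx_l=\pm1$, each in three distinct $\pm1$ variables, with the following property. If the formula is satisfiable, some assignment satisfies at least a fraction $1-\eta$ of the equations. Otherwise none satisfies more than a fraction $1/2+\eta$.*

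**Fact 2** (Applegate and Kannan, 1991; Lovász and Vempala, 2006, 2007). *Let $g$ be log-concave on a convex body in $[0,1]^m$ that has a membership test and contains a known cube of side $r$. Suppose $|\log g|\le M$ there. One can sample from $g$ within total variation $\varepsilon$, and estimate its integral within a factor $1\pm\varepsilon$ with probability at least $1-\varepsilon$, using a number of operations and evaluations polynomial in $m,M,1/r,1/\varepsilon$.*

Both tasks can be carried out with Metropolis walks that use $g$ only in acceptance probabilities and importance weights. Evaluations with a sufficiently small inverse-polynomial relative error therefore suffice.

## 3 Hierarchical NRMI-PY process

A data set $D$ is a list of groups. Label its distinct values $1,\dots,k$, let $\pi$ collect their weights under $\tilde p_0$, and put

$$
F_D(\pi)=\sum_{\mathbf n\in D}\log L_{\mathbf n}(\pi)\le0.
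$$

If $w_1,w_2,\dots$ are the stick-breaking weights of the root, define

$$
\nu_k(A)=\mathbb E\sum_{i_1,\dots,i_k\ \rm distinct}w_{i_1}\cdots w_{i_k}\mathbf 1\{(w_{i_1},\dots,w_{i_k})\in A\}.
$$

Its total mass is the probability that $k$ draws from the root are distinct, so it is at most one. The posterior law of $\pi$ is proportional to

$$
\frac{e^{F_D(\pi)}}{\pi_1\cdots\pi_k}\,\nu_k(d\pi).\tag{6}
$$

For $H=\infty$, the density of $\nu_k$ is proportional to $\pi_0^{c_0+k\sigma_0-1}\prod_{h=1}^k\pi_h^{-\sigma_0}$ (Pitman, 1996).

By the *predictive distribution* we mean the law of the first observation in a new group, recorded as one of the $k$ labels or as "new". It gives probability $\mathbb E(\pi_h\mid D)$ to label $h$. A posterior sampler for $\pi$ yields a predictive sampler with no larger total variation error, so lower bounds for prediction apply to both.

### 3.1 A lower bound

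**Theorem 1.** *Let $\rho$ be a light-tailed power law of index $\sigma\in(0,1)$, and fix $c,\sigma_0,c_0$. Let $H$ be infinite, or be chosen by any rule that makes it larger than the number of distinct observations. There is $\varepsilon=\varepsilon(c,\rho)>0$ such that, unless* NP = RP, *no randomized polynomial-time algorithm samples from the predictive distribution of model (1) within total variation $\varepsilon$ for every data set.*

Call $\pi\in\Delta_k$ a *near-maximizer* for $D$ if $F_D(\pi)\ge\max F_D-1$. The main step in the proof is to construct data that treat all values alike, yet force their weights apart.

**Proposition 1.** *Let $\rho$ be as in Theorem 1. There are $\delta\in(0,1/2)$ and positive integers $\Lambda,m,\gamma$ such that, for every large $k$, some positive integers $n,W\le k^\gamma$ have the following property. Let $D_0$ consist of*

- *for each $h$, $\Lambda$ groups that omit $h$ and contain every other value $n$ times;*
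- *$W$ groups that contain every value $m$ times.*

*Then every near-maximizer for $D_0$ with $|\pi|=1$ has at least $\lfloor\delta k\rfloor$ coordinates that are at least $1/(2k)$, and at least $\lfloor\delta k\rfloor$ that are at most $1/(4k)$.*

The groups that omit a value reward uneven weights. The remaining groups prevent the mass from collecting on a few values. Since $F_{D_0}$ is symmetric, it does not determine which values receive the large weights. We then add groups of bounded size whose preferred choice encodes a system of equations.

**Remark 1.** Theorem 1 is a worst-case statement, and its data sets have size a high power of $k$. It does not conflict with the good mixing that Lijoi et al. (2020) observe in their examples. Stable intensities have no exponential moment and are not covered.

### 3.2 A polynomial-time sampler

For the Dirichlet process, (4) is proportional to $\prod_h(c\pi_h)_{n_h}$, where $(x)_n$ is the rising factorial. The posterior can then be sampled by dynamic programming. This factorization is not available in general, and the next result does not need it.

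**Theorem 2.** *Let $H=\infty$ and let $c,\sigma_0,c_0$ be rational. Assume one of the following.*

*(i) The intensity is tempered of index zero, and $\chi(s)$ can be computed within error $\eta$ in time polynomial in $1/\eta$ and the length of the rational input $s$.*

*(ii) The intensity is arbitrary, the group sizes are bounded by a constant, and the finitely many coefficients occurring in (4) can be computed within error $\eta$ in time polynomial in $1/\eta$.*

*Then the posterior of $\pi$ can be sampled within total variation $\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$.*

The degree of the polynomial depends on the model, and the algorithm is not proposed as a practical competitor to Gibbs sampling. Its steps are as follows, with constants specified in Appendix A.3.

*Step [1].* Replace the constraint $\pi_0+\dots+\pi_k=1$ by an inequality, and tilt the density exponentially in this sum at a rate of order $\log N$.

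*Step [2].* Only a bounded number of weights can exceed a fixed threshold. Divide the domain into pieces by specifying these weights up to a fine grid.

*Step [3].* After a change of variables, the density on each piece is close to a log-concave one. Estimate the masses of the pieces, select one and sample from it.

*Step [4].* If the sum of the coordinates lies in a thin interval near one, normalize the vector and return it. Otherwise repeat Step [3].

Theorems 1 and 2 give the following classification.

**Corollary 1.** *Assume* NP $\ne$ RP. *Let $\rho$ be tempered of index $\sigma\in[0,1)$, with $\chi$ computable as in Theorem 2. Let $c,\sigma_0,c_0$ be rational and $H=\infty$. The predictive distribution of model (1) can be sampled within total variation $\varepsilon$, for all data and in time polynomial in $N$ and $1/\varepsilon$, if and only if $\sigma=0$.*

**Remark 2.** We do not determine the complexity for intensities between the two classes, such as those behaving like $s^{-1}\log(1/s)$ at zero.

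## 4 Hierarchical NRMI-PY mixture model

The sampler of Lijoi et al. (2020) is designed for mixtures, in which the $X_{li}$ are latent. Consider the univariate model

$$
(Y_{li}\mid X_{li})\overset{\rm ind}{\sim}{\rm N}(X_{li},1),\qquad P_0={\rm N}(0,1),\tag{7}
$$

with the $X_{li}$ generated by (1).

**Theorem 3.** *Under the assumptions of Theorem 1, its conclusion also holds for the predictive law of $Y$ in a new group under model (7). This remains true when the data are restricted to positive integers no larger than $N^2$.*

In the data used for the proof, the clusters are so well separated that their posterior is asymptotically a point mass. The difficulty lies entirely in the weights.

**Example 3 (Inverse-Gaussian hierarchy).** Take the HIG-PY prior of Lijoi et al. (2020) with the kernel in (7) and $H$ above the number of distinct observations. Unless NP = RP, their Gibbs sampler cannot reach total variation error $\varepsilon$ in polynomial time on all data, where $\varepsilon$ is the constant of Theorem 3. No change of proposal, blocking or initialization can achieve this either.

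## A Appendix

The letter $C$ denotes constants that do not depend on $k$ or on the data. Outside Appendix A.3, $\rho$ satisfies Definition 1 and $k$ is sufficiently large.

### A.1 Proof of Proposition 1

All vectors in this subsection satisfy $|\pi|=1$. Put $\bar m=c\int s\rho(ds)<\infty$, so that $\psi(u)\le\bar mu$. Fix $w>0$ such that $c\rho(ds)\ge ds$ on $(0,5w]$. By Karamata's Abelian theorem (Bingham et al., 1987, Section 1.7), $\psi$ is regularly varying at infinity with index $\sigma$, and

$$
p_u(i)\longrightarrow\frac{\sigma(1-\sigma)_{i-1}}{i!}\qquad(u\to\infty)\tag{8}
$$

for each $i\ge1$. Let $I(x)=-\log\mathbb P(\xi_1>x)$. For large $x$,

$$
x/C\le I(x)\le Cx\log x.\tag{9}
$$

The first inequality follows from the exponential moment. The second follows by requiring more than $x/w$ jumps in $[w,2w]$.

**Lemma 1.** *For large $y$ and $y^{-1/3}\le t\le1$, one has $\mathbb P(\xi_t>y/2)\ge e^{-3I(y)}$.*

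*Proof.* Write $\xi=\xi'+\xi''$, where $\xi'$ collects the jumps larger than $y^{-1/2}$. Since $e^z-1\le2z$ on $[0,1]$, we have $\mathbb Ee^{\sqrt y\,\xi_1''}\le e^{2\bar m\sqrt y}$. Markov's inequality and (9) give $\mathbb P(\xi_1''>y/2)\le e^{-I(y)}/2$. Hence $\mathbb P(\xi_1'>y/2)\ge e^{-I(y)}/2$.

The jumps of $\xi'$ have rate $r\le\bar m\sqrt y$. The likelihood ratio of the Poisson process of jump sizes up to time $1$, relative to that up to time $t$, has second moment $e^{r(1-t)^2/t}\le e^{\bar my^{5/6}}$. By the Cauchy–Schwarz inequality,

$$
\mathbb P(\xi_t'>y/2)\ge\tfrac14e^{-2I(y)-\bar my^{5/6}}\ge e^{-3I(y)}.\qquad\square
$$

By (4), the likelihood of a group that omits $h$ is a constant multiple of

$$
M_h(\pi)=\int_0^\infty e^{-\pi_h\psi(u)}\prod_{j\ne h}q_n(\pi_j;u)\frac{du}{u},
$$

and $M_h\le1$ by (3). For $\alpha\in(0,1/2)$, let $\pi^\circ$ have $k-\lceil\alpha k\rceil$ coordinates equal to $\alpha/k$, with the remaining mass divided equally among the other coordinates. Then $\alpha\le k\pi_h^\circ\le1/\alpha$ for every $h$.

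**Lemma 2.** *There are constants $\alpha,\gamma$ such that, for every large $k$, some positive integers $n,W\le k^\gamma$ satisfy*

$$
\log M_h(\pi)\le-\frac W5\quad\text{whenever }\pi_h\ge\frac1{4k},
\qquad\text{and}\qquad
\sum_h\log M_h(\pi^\circ)\ge-\frac{kW}{16}.
$$

*Proof.* Choose $R>4$ and then $\alpha$ so that

$$
10/R+4(4/R)^\sigma+28R\alpha\le1/16.\tag{10}
$$

*Choice of scale.* Let $\ell=\lceil\log k\rceil$, $x_i=k^6R^i$ and $r_i=I(x_{i+1})/I(x_i)$. By (9), the geometric means of $r_i$ over $0\le i<\ell$ and over $\ell\le i<2\ell$ both tend to $R$. Thus some $i<\ell$ has $r_i\ge R/2$, and some later $j<2\ell$ has $r_j\le2R$. The first such $j$ also has $r_{j-1}\ge R/2$. Therefore $x=x_j$ satisfies

$$
Rk^6\le x\le k^C,\qquad I(x/R)\le2I(x)/R,\qquad I(Rx)\le2RI(x).
$$

Put $W=\lceil kI(x)\rceil$. Let $n$ be the least integer for which $u_0=n/(2x)$ satisfies $\psi(u_0)\ge kW$. Concavity gives $\psi(u_0)\le2kW$, and regular variation gives $n\le k^C$. The inequality $\psi(u)\le\bar mu$ gives $n\ge k^2x^2/C$.

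*Upper bound.* For $u\le u_0$ and $t\le1$,

$$
q_n(t;u)\le\mathbb P(\xi_1>x)+\mathbb P\{{\rm Poisson}(n/2)\ge n\}\le2e^{-I(x)}.
$$

Split the integral defining $M_h$ at $u_0$ and apply (3) to one factor. For $\pi_h\ge1/(4k)$ this gives

$$
M_h(\pi)\le e^{-W/4}+(2e^{-I(x)})^{k-2}\le e^{-W/5}.
$$

*Lower bound.* Let $y\in\{x/R,Rx\}$. Lemma 1 and (9) give $\mathbb P(y/2<\xi_{\alpha/k}\le y^2)\ge e^{-3I(y)}/2$. Hence some $z\in[y/2,y^2]$ satisfies $\mathbb P(\xi_{\alpha/k}\in[z,z+w])\ge2e^{-4I(y)}$. An increment over a time of at most $1/(\alpha k)$ is below $w$ with probability at least $1/2$. Therefore

$$
\mathbb P(\xi_t\in[z,z+2w])\ge e^{-4I(y)},\qquad \alpha/k\le t\le1/(\alpha k).
$$

Take $u$ with $n/u\in[z+3w,z+4w]$. The lower bound on $n$ ensures that $1/u\le w$. Apply the Mecke identity

$$
\mathbb E\{\xi_tf(\xi_t)\}=tc\int\mathbb Ef(\xi_t+s)\,s\rho(ds)
$$

to $f(v)=v^{-1}(uv)^ne^{-uv}/n!$. When $\xi_t\in[z,z+2w]$, the values of $s$ with $u(\xi_t+s)\in[n,n+1]$ form an interval of length $1/u$ inside $[w,5w]$. On this interval the Poisson probability is at least $1/(10\sqrt n)$. Thus

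$$
q_n(t;u)\ge\frac{tw\,e^{-4I(y)}}{10\sqrt n\,u(z+5w)}\ge k^{-C}e^{-4I(y)}\ge e^{-5I(y)}.
$$

The permitted values of $u$ have $du/u$-measure at least $k^{-C}$, and they satisfy $u\le2n/y$. It follows that

$$
-\log M_h(\pi^\circ)\le\pi_h^\circ\psi(2n/y)+5kI(y).
$$

For a coordinate equal to $\alpha/k$, use $y=x/R$. By concavity of $\psi$, the bound is at most $(8R\alpha+10/R)W$. For each of the other coordinates, of which there are at most $2\alpha k$, use $y=Rx$. By regular variation, the bound is at most $4(4/R)^\sigma kW\pi_h^\circ+10RW$. Summing and using (10) completes the proof. $\square$

Up to an additive constant, the log-likelihood of a group containing every value $m$ times is

$$
J_m(\pi)=\log\int_0^\infty\prod_{h=1}^k\{mq_m(\pi_h;u)\}\frac{du}{u}.
$$

**Lemma 3.** *There are positive constants $C_1,C_2$, independent of $m$, such that for each $m$ and all large $k$,*

$$
\sup_\pi J_m(\pi)\le C_1k,\qquad J_m(\pi^\circ)\ge-C_2k.
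$$

*Moreover, for every $A>0$ there are $m$ and $\delta\in(0,1/2)$ such that, for large $k$, $J_m(\pi)\le-Ak$ whenever some set of at most $\delta k$ coordinates carries mass at least $1/2$.*

*Proof.* Let $g$ be the density of the logarithm of a positive variable with Laplace transform $e^{-u^\sigma}$. It is positive, continuous and bounded, and it vanishes at infinity. Let $\Gamma_m$ be a gamma variable of shape $m$ and unit scale, and put

$$
g_m(y)=\mathbb E\,g(\log\Gamma_m-\sigma^{-1}\log y).
$$

For the stable subordinator, the first expression in (2) gives $mq_m(t;u)=g_m(tu^\sigma)$, and $p_u$ equals the limit in (8). The second expression in (2) is a finite sum of nonnegative terms. Comparing terms, we find $u_m$ such that for our subordinator

$$
\tfrac12g_m(t\psi(u))\le mq_m(t;u)\le2g_m(t\psi(u)),\qquad u\ge u_m,\ t>0.
$$

In each upper bound below, one factor is integrated using (3). Since $q_m(t;u)\le t\psi(u)$, the range $u\le u_m$ contributes at most $\{m\psi(u_m)/(k-1)\}^{k-1}$ to $e^{J_m}$. This decays faster than any exponential. On $u\ge u_m$ every factor is at most $C_0=\max(1,2\sup g)$, which proves the first bound.

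For $\pi^\circ$, integrate over $km^\sigma\le\psi(u)\le2km^\sigma$. By concavity this range has $du/u$-measure at least $\log2$, and on it $\pi_h^\circ\psi(u)/m^\sigma\in[\alpha,2/\alpha]$. Since $\inf_m\mathbb P(1/2\le\Gamma_m/m\le2)>0$, each factor is bounded below independently of $m$. This proves the second bound.

For the last assertion, put $A'=4(A+3+\log C_0)$. Choose $m$ so that

$$
2\sup_{y\le2A'}g_m(y)\le C_0^{-2}e^{-2(A+2)},
$$

which is possible because $g$ vanishes at infinity. At least half of the coordinates are at most $2/k$. Hence the range where $u\ge u_m$ and $\psi(u)\le A'k$ contributes at most $e^{-(A+2)k}$.

Next, (2) gives

$$
q_m(t;u)\le\mathbb P\{{\rm Poisson}(t\psi(u))\le m\}\le e^{m-t\psi(u)/2}.
$$

Choose $\delta$ with $(me^m)^\delta\le e$, and apply this bound to the coordinates carrying half of the mass. The range $\psi(u)\ge A'k$ then contributes at most $e^kC_0^ke^{-A'k/4}=e^{-(A+2)k}$. The three contributions add up to at most $e^{-Ak}$. $\square$

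We now prove the proposition. Take an integer $\Lambda\ge30(C_1+C_2+1)$, and apply Lemma 3 with $A=\Lambda/16+C_2+2$. Up to an additive constant, $F_{D_0}/W$ equals

$$
G(\pi)=\frac\Lambda W\sum_h\log M_h(\pi)+J_m(\pi).
$$

Comparison with $\pi^\circ$ shows that a near-maximizer satisfies $G(\pi)\ge-(\Lambda/16+C_2)k-1$.

If at least half of its coordinates were at least $1/(4k)$, we would have $G(\pi)\le(C_1-\Lambda/10)k$, a contradiction. If its $\lfloor\delta k\rfloor$ largest coordinates carried mass at least $1/2$, we would have $G(\pi)\le-Ak$, again a contradiction. So the other coordinates carry more than half of the mass, and one of them exceeds $1/(2k)$. The $\lfloor\delta k\rfloor$ largest coordinates then do so too. $\square$

### A.2 Proof of Theorem 1

**Lemma 4.** *Let $D$ contain all $k$ values and have size $N\le k^C$. The following hold uniformly in $D$ and in $H>k$.*

*(a) There is a set $E$ with $\nu_k(E)\ge k^{-Ck}$ on which $F_D\ge\max F_D-1/2$ and every coordinate is at least $1/(16Nk)$.*

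*(b) Let $D^+$ consist of $2k^{12}$ copies of $D$ and one single-observation group for each value. Given $D^+$, the posterior probability that $\pi$ is a near-maximizer for $D$ tends to one.*

*(c) If $\pi$ is a near-maximizer, then so is $\pi/|\pi|$, and $|\pi|\ge e^{-1/k}$.*

*Proof.* The function $e^{F_D}$ is a polynomial with nonnegative coefficients whose monomials have degrees between $k$ and $N$. This gives (c). For a maximizer $\pi^*$, put

$$
E=\Big(1-\frac1{4N}\Big)\pi^*+\frac1{4N}\Big[\frac1{4k},\frac1{2k}\Big]^k.
$$

On $E$ we have $F_D\ge\max F_D+N\log(1-1/(4N))\ge\max F_D-1/2$, and all of $\pi_0,\dots,\pi_k$ are at least $1/(16Nk)$. Keeping only the first $k$ sticks in the definition of $\nu_k$ shows that it dominates the measure with density

$$
\pi_0^{c_0+k\sigma_0-1}\prod_{h=1}^k\frac{\pi_h^{1-\sigma_0}}{{\rm B}(1-\sigma_0,c_0+h\sigma_0)\,(1-\pi_1-\dots-\pi_{h-1})}.
$$

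This density is at least $k^{-Ck}$ on $E$, and so is the volume of $E$. This proves (a).

By (6), the posterior given $D^+$ is proportional to $e^{2k^{12}F_D}\nu_k$. The complement of the set of near-maximizers therefore has probability at most $e^{-k^{12}}/\nu_k(E)$, which proves (b). $\square$

Say that a group has *shape* $(i,j)$ if $i$ values occur once, $j$ values occur twice, and no others occur. For such a group, (4) gives

$$
Q_{\mathbf n}(\pi)\propto\mathbb E\prod_{h:n_h=2}(1+\pi_hV),\qquad V=\frac{\tau_1(U)^2}{\tau_2(U)},\tag{11}
$$

where $U$ has density proportional to $u^{i+2j-1}\tau_1(u)^i\tau_2(u)^je^{-\psi(u)}$. The moments of $V$ up to order $j$ are finite, being ratios of coefficients of $Q_{\mathbf n}$.

For $j\ge3$, consider the mixed derivatives of $\log Q_{\mathbf n}$ at zero in two and in three distinct coordinates with $n_h=2$. They equal the variance $\kappa_2$ and the third central moment $\kappa_3$ of $V$. By (8), $\tau_1^2/\tau_2$ is unbounded, so $V$ is nondegenerate and $\kappa_2>0$.

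**Lemma 5.** *Some shape with $j\ge3$ has $\kappa_3\ne0$.*

*Proof.* We first show that, for $i,j\ge1$ and $s=i+j\to\infty$,

$$
\mathbb EV\sim\frac{\sigma s}{1-\sigma}.\tag{12}
$$

Regard $a_1=u\tau_1/(\sigma\psi)$ and $a_2=u^2\tau_2/\{\sigma(1-\sigma)\psi\}$ as functions of $v=\psi(u)$. They are bounded because $p_u$ is a probability distribution, and they tend to one by (8). The density of $\psi(U)$ is proportional to $a_1^{i-1}a_2^jv^{s-1}e^{-v}$, and $V=\sigma va_1^2/\{(1-\sigma)a_2\}$.

In both the numerator and the denominator of $\mathbb EV$, the product of powers of $a_1,a_2$ is $e^{o(s)}$ uniformly on $v\ge\sqrt s$. It is at most $C^s$ on $v<\sqrt s$, where the gamma law has superexponentially small mass. By the exponential tail bounds for gamma laws, both integrals concentrate on $|v/s-1|<\eta$ for every fixed $\eta>0$. This proves (12).

Suppose now that $\kappa_3=0$ for every shape. Fix $J$, and let $r_l$ be $\mathbb EV$ for the shape $(2l,2J+3-l)$, where $0\le l\le2J+2$. Increasing $l$ by one multiplies the unnormalized density of $U$ by $V$. For $l\le2J$, the second and third moments of $V$ are therefore $r_lr_{l+1}$ and $r_lr_{l+1}r_{l+2}$.

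Put $e_l=r_{l+1}/r_l-1$, which is positive because $V$ is nondegenerate. The equation $\kappa_3=0$ becomes

$$
e_{l+1}=\frac{e_l(1-e_l)}{(1+e_l)^2}\le\frac{e_l}{1+3e_l}.
$$

Hence $e_l\le1/(3l)$ for $l\ge1$, and $\limsup_{J\to\infty}r_{2J}/r_J\le2^{1/3}$. But (12) gives $r_{2J}/r_J\to4/3>2^{1/3}$. $\square$

Fix such a shape for the rest of the proof.

**The target polynomial.** Consider a system as in Fact 1, with at most $M$ variables and at most $M$ equations. For $Z=(Z_0,\dots,Z_M)$, let $A(Z)$ be the average of $\pm Z_iZ_jZ_l$ over the equations $x_ix_jx_l=\pm1$. Let $B(Z)$ be the corresponding average of $(Z_i^2+Z_j^2+Z_l^2)/3$. Neither involves $Z_0$. With $\delta$ from Proposition 1, put $K=9/\delta$ and

$$
\Phi(Z)=A(Z)+(\mu Z_0-\lambda)B(Z)-\omega Z_0^2.
$$

Here $\lambda,\mu,\omega$ are positive constants with

$$
\lambda\le1/16,\qquad\mu\le\lambda/K,\qquad\omega\ge2\mu K^2,
$$

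chosen so that $\mu$, $\lambda|\kappa_3|/\kappa_2$ and $\omega|\kappa_3|/\kappa_2$ are rational. On $[-K,K]^{M+1}$,

$$
\Phi\le A-\omega Z_0^2,\qquad A\le KB,\qquad B\le K^2.\tag{13}
$$

Set $a=\mu/(2400K\omega)$, and apply Fact 1 with $\eta$ small enough that $3\eta K^3\le\omega a^2$.

**Encoding the polynomial.** Let $k=M^2$, $r=\lfloor\delta k\rfloor$, $b_0=\lfloor r/4\rfloor$ and $b=\lfloor r/(4M)\rfloor$. Select the following disjoint collections of labels:

- a set $T$ of $b_0$ labels;
- block $0$, consisting of $b_0$ ordered pairs $p=(p^+,p^-)$;
- blocks $1,\dots,M$, each consisting of $b$ ordered pairs;
- enough spare labels to fill one group of the chosen shape.

Write $z_p=k(\pi_{p^+}-\pi_{p^-})$, and let $Z_i(\pi)$ be the average of $z_p$ over block $i$.

Take distinct pairs $p_1,\dots,p_t$, with $t\in\{2,3\}$, and signs $e\in\{+,-\}^t$. Let $\mathbf n(e)$ be a group of the chosen shape in which $p_1^{e_1},\dots,p_t^{e_t}$ occur twice and fixed spare labels fill the other places. Put

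$$
\Delta_{p_1,\dots,p_t}(\pi)=\sum_e e_1\cdots e_t\log L_{\mathbf n(e)}(\pi).
$$

All terms $\log\pi_h$ cancel, so this function is bounded by a constant. It is a mixed difference of the smooth function $\log Q_{\mathbf n}$ in (11). Hence, when every weight outside $T$ is at most $K/k$,

$$
k^t\Delta_{p_1,\dots,p_t}/\kappa_t=z_{p_1}\cdots z_{p_t}+O(1/k).
$$

Expand $\Phi(Z(\pi))$ in the $z_p$, delete the terms with a repeated pair, and replace each remaining product by the left side above. Call the result $\widehat\Phi(\pi)$. The absolute values of the coefficients of $\Phi$ have bounded sum, and repeated pairs make up a fraction $O(1/b)$ of each average. Under the same bound on the weights,

$$
\widehat\Phi(\pi)=\Phi(Z(\pi))+O(1/b).\tag{14}
$$

Choose a polynomially bounded $P\ge k$, an integer multiple of $|\kappa_3|$, such that $P\widehat\Phi$ is an integer combination of group log-likelihoods. Choose a polynomially bounded integer $P'$ such that $P'\log2$ exceeds the oscillation of $P\widehat\Phi$ by more than one. Define

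$$
\Psi(\pi)=P\widehat\Phi(\pi)+P'\sum_{h\in T}\log\pi_h.
$$

Some coefficients in $\Psi$ are negative. There are only polynomially many count vectors of the chosen shape, so we can make all coefficients nonnegative by adding the same polynomial number of copies of each. This gives a data set $D_1$ of polynomial size for which $F_{D_1}-\Psi$ is symmetric in $\pi_1,\dots,\pi_k$.

Let $D$ consist of $D_1$ and $W'$ copies of $D_0$. By Lemma 4(a) and (5), some point satisfies both $F_{D_0}\ge\max F_{D_0}-1/2$ and $F_{D_1}\ge-k^C$. Since $F_{D_1}\le0$, taking $W'\ge2(k^C+1)$ makes every near-maximizer for $D$ a near-maximizer for $D_0$.

**The near-maximizers.** Let $\pi$ be a near-maximizer for $D$ with $|\pi|=1$. Its coordinates are positive, and $F_D-\Psi$ is symmetric. Thus every rearrangement $\pi'$ of its coordinates satisfies

$$
\Psi(\pi')\le\Psi(\pi)+1.\tag{15}
$$

Some weight in $T$ is at most $1/b_0$. Exchanging it with a weight outside $T$ larger than $2/b_0$ would violate (15). So every weight outside $T$ is at most $2/b_0\le K/k$. By (14), rearrangements that fix $T$ then satisfy

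$$
\Phi(Z(\pi'))\le\Phi(Z(\pi))+o(1).\tag{16}
$$

Proposition 1 supplies $r$ large and $r$ small weights. If each pair of a block receives one of each, taken from outside $T$, then $1/4\le|z_p|\le K$. Reversing the pairs one at a time brings the block average within $K/b$ of any prescribed number in $[-1/4,1/4]$.

There are enough weights outside $T$ to do this in all blocks at once. It can also be done in block $0$ with $T$ and the other blocks unchanged, because these occupy at most $3r/4$ labels. Write $Z=Z(\pi)$.

Suppose the formula is unsatisfiable. Since $A$ is multilinear and homogeneous, $A\le2\eta K^3$ on the cube. Comparing with the zero vector in (16) gives $\Phi(Z)\ge-o(1)$. By (13) and the choice of $\eta$,

$$
|Z_0|\le a.
$$

Suppose the formula is satisfiable. Some $\pm1$ assignment $x$ has $A(x)\ge1/2$. Comparing with $(0,x/4)$ gives $\Phi(Z)\ge1/256-o(1)$, so (13) gives $B(Z)\ge1/(300K)$. As a function of $Z_0$ alone, $\Phi$ is a constant minus $\omega(Z_0-z^*)^2$, where

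$$
z^*=\frac{\mu B(Z)}{2\omega}\in[4a,1/4].
$$

Adjusting block $0$ in (16) shows that $Z_0=z^*+o(1)$. Hence

$$
Z_0\ge3a.
$$

**Conclusion.** Given $D^+$, score a predictive draw $+1$ if it is a label $p^+$ of block $0$, $-1$ if it is a label $p^-$ of that block, and $0$ otherwise. The mean score is the posterior mean of $b_0Z_0/k$. By Lemma 4, it is at least $3a\delta/4-o(1)$ for a satisfiable formula and at most $a\delta/4+o(1)$ otherwise.

A total variation error of $\varepsilon=a\delta/16$ changes the mean score by at most $a\delta/8$. Repeated independent calls to the sampler therefore distinguish the two cases with exponentially small error probability.

The construction uses finitely many fixed constants and the two integers $n,W\le k^\gamma$, which need not be computed. Given a formula, choose $M$ large enough for it and for all its partial assignments. For each of the $k^{2\gamma}$ candidate pairs, use the test above to fix the Boolean variables one at a time, and check the resulting assignment. A correct pair finds a satisfying assignment with high probability when one exists, and no unsatisfiable formula is accepted. Hence NP = RP. $\square$

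### A.3 Proof of Theorem 2

**Lemma 6.** *Under (i) or (ii), there is $\Lambda\ge1$ such that, for every admissible group of size $n$ and support $S$, on $\Delta_k$,*

$$
\partial_h\log Q_{\mathbf n}\le\Lambda\log(2n),\qquad
v^{\mathsf T}\nabla^2\log Q_{\mathbf n}\,v\le\Lambda\Big(\sum_{h\in S}|v_h|\Big)^2\quad(v\in\mathbb R^k).
$$

*Proof.* Under (ii) there are finitely many polynomials up to relabelling, and each is positive on the compact simplex by (5).

Assume (i). Relative to the gamma process with mass $c$, the jumps $(s_i)$ have density proportional to $\exp\sum_i\{s_i-\chi(s_i)\}$. The total mass of a gamma process is independent of its normalized jumps $p=(p_i)$. Hence the law of $p$ has density, relative to the Dirichlet case, proportional to

$$
\Xi(p)=\int_0^\infty t^{c-1}\exp\Big\{-\sum_i\chi(tp_i)\Big\}dt.
$$

This symmetric function lies between $\Gamma(c)b_2^{-c}$ and $\Gamma(c)b_1^{-c}$. It is Lipschitz in $\ell_1$, with constant $b_2\Gamma(c+1)b_1^{-c-1}$. Consequently

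$$
Q_{\mathbf n}(\pi)\propto R\,\prod_{h\in S}(c\pi_h+1)_{n_h-1},\tag{17}
$$

where $R$ is the expectation of $\Xi(p)$ in the Dirichlet model, given the group and the base measure. The product in (17) is log-concave, and its logarithmic derivatives are at most $c(1+\log n)$. Since $R$ is bounded below, it suffices to bound its first and second partial derivatives uniformly.

Put $a_h=c\pi_h$ for $h\in S$, and add an index $*$ with $a_*=c-\sum_{h\in S}a_h$ and $n_*=0$. The conditional law of $p$ can be constructed as follows. For each index $h$, take two independent Poisson processes: *masses*, with intensity $a_hs^{-1}e^{-s}ds$ on $(0,\infty)$, and *cuts*, with intensity $a_hs^{-1}ds$ on $(0,1)$. Let $G_h$ be the sum of the masses and an independent gamma variable of shape $n_h$. Divide $G_h/\sum_jG_j$ in proportion to the spacings of the cuts. This is the right law because the totals are Dirichlet with parameters $a_h+n_h$, and the spacings are the stick-breaking weights of a Dirichlet process with mass $a_h$.

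Let $\Gamma_n$ be the sum of the added gamma variables. After matching entries, inserting a cut at $s$ changes $p$ by at most $2s$ in $\ell_1$. Inserting a mass $s$ changes it by at most $2s/(s+\Gamma_n)$. In either case $\Xi$ changes by at most $C\sqrt s\,(1+\Gamma_n^{-1/2})$, whatever the other points are.

Since $\mathbb E\Gamma_n^{-1/2}\le\Gamma(1/2)$, the expected absolute first difference of $\Xi$ is at most $C\sqrt s$. The expected absolute second difference for two insertions $s,s'$ is at most

$$
C\min(\sqrt s,\sqrt{s'})\le C(ss')^{1/4}.
$$

Delete all Poisson points below $\zeta>0$. For the resulting finite processes, the first and second derivatives of $\mathbb E\Xi$ in the $a_h$ are integrals of the expected first and second differences, against $s^{-1}e^{-s}ds$ for masses and $s^{-1}\mathbf 1_{(0,1)}ds$ for cuts (Last and Penrose, 2018, Chapter 19). These integrals are bounded independently of $\zeta$, $a$ and $\mathbf n$.

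As $\zeta\to0$ the expectations converge to $R$, and the corresponding bounds on finite differences pass to the limit. Substitute $a_h=c\pi_h$ and $a_*=c-\sum_{h\in S} a_h$. By (17), $R$ is a smooth function of $\pi$, so the required derivative bounds follow. $\square$

**Relaxing the constraint.** Let $d_h\ge1$ be the number of groups containing value $h$. Put

$$
a=\min(1-\sigma_0,c_0+\sigma_0),\qquad p=2/a,\qquad\lambda=\Lambda\log(2N).
$$

For $\beta=(\beta_0,\dots,\beta_k)$ with positive coordinates and sum $|\beta|\le1$, define

$$
f(\beta)=\beta_0^{c_0+k\sigma_0-1}\prod_{h=1}^k\beta_h^{d_h-1-\sigma_0}\prod_{\mathbf n\in D}Q_{\mathbf n}(\beta_1,\dots,\beta_k),
\qquad f_\lambda=fe^{-\lambda|\beta|}.
$$

By (6), the posterior is proportional to $f$ on $|\beta|=1$. Expand $f$ into monomials. Under each normalized monomial on $|\beta|\le1$, the direction $\beta/|\beta|$ is Dirichlet, with all parameters at least $a$ and total parameter $t\in[c_0+1,c_0+N]$. The radius is independent of the direction and has density $tr^{t-1}$.

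Take $\eta=\varepsilon/(CN)$ and consider the shell $1-2\eta\le|\beta|\le1-\eta$. Under $f_\lambda$ it has probability at least $\eta(2N)^{-\Lambda}/C$. On the shell, $r^{t-1}e^{\lambda(1-r)}=1+O(N\eta)$ uniformly in $t$. So the direction, conditioned on the shell, is within $O(N\eta)$ of the posterior in total variation.

Each Dirichlet coordinate above is less than $2\zeta$ with probability at most $C(N\zeta)^a$. We may therefore also require $\beta_h\ge\zeta$ for all $h$, where $\zeta\le\eta/\{4(k+1)\}$ is inverse-polynomial in $N/\varepsilon$. This removes at most a fraction $\varepsilon/10$ of the mass of the shell.

It now suffices to sample from the restricted $f_\lambda$ with inverse-polynomial error. Polynomially many trials then hit the shell with high probability, and we return the direction of the first hit.

**Log-concave pieces.** Put $\theta=1/(\Lambda p^2)$. Call a coordinate $h\ge1$ *heavy* if $\beta_h>\theta$, and *light* otherwise. Divide $(\theta,1]$ into equal intervals of length $\eta'$. A piece is specified by the set of heavy coordinates and one interval for each. There are at most $(1+k/\eta')^{\lceil1/\theta\rceil}$ pieces. Discard those whose left endpoints sum to more than $1-\eta$, since they miss the shell.

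On each piece, replace the heavy arguments of $f_\lambda$ by their left endpoints. This changes the function by a factor $1+O(N\eta')$, which is negligible for a suitable inverse-polynomial $\eta'$. Substitute $\beta_h=z_h^p$ for $h=0$ and for every light $h$ with $d_h=1$. The piece is convex in the new coordinates. We claim that the new density, including the Jacobian, is log-concave.

Coordinate $0$ contributes $\{p(c_0+k\sigma_0)-1\}\log z_0-\lambda z_0^p$ to the log-density, and this is concave. For the other terms, use dots for derivatives along a line segment in the new coordinates. The second derivative has three parts.

1. The power of a light coordinate contributes at most $-p^{-2}d_h(\dot\beta_h/\beta_h)^2$. For $d_h\ge2$ this follows from $d_h-1-\sigma_0\ge d_h/p$. For $d_h=1$, the exponent of $z_h$ is $p(1-\sigma_0)-1\ge1$, and $\dot z_h/z_h=\dot\beta_h/(p\beta_h)$.

2. Terms in $\ddot\beta_h$ occur only when $d_h=1$, and then $\ddot\beta_h\ge0$. The coefficient is $\partial_h\log Q_{\mathbf n}-\lambda$, where $\mathbf n$ is the one group containing $h$. It is nonpositive by Lemma 6.

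3. By Lemma 6 and the Cauchy–Schwarz inequality, the remaining terms add up to at most
$$
\Lambda\sum_{\mathbf n\in D}\Big(\sum_{h\ {\rm light},\,n_h>0}|\dot\beta_h|\Big)^2
\le\Lambda\theta\sum_{h\ \rm light}d_h(\dot\beta_h/\beta_h)^2,
$$
because the squares of the light coordinates sum to at most $\theta$.

Since $\Lambda\theta=p^{-2}$, the total is nonpositive, which proves the claim.

Each retained piece contains an explicit cube of inverse-polynomial side, because its left endpoints leave mass at least $\eta$. The logarithm of the density is polynomially bounded, by (5), $L_{\mathbf n}\le1$ and $\beta_h\ge\zeta$. Fact 2 therefore lets us estimate the masses of all pieces, select one in proportion to its mass, and sample from it, with any inverse-polynomial total error.

**Evaluating the density.** Under (ii) this is immediate. Under (i), the polynomials $P_j=e^{t\psi(u)}q_j(t;u)$ satisfy

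$$
P_0=1,\qquad jP_j=t\sum_{i=1}^j\frac{u^i\tau_i(u)}{(i-1)!}P_{j-i}.
$$

There is no cancellation, so it suffices to compute each $\tau_i$ with small relative error and $\psi$ with small additive error. After the substitution $x=(u+b_1)s$, the integrand defining $\tau_i$ lies between $x^{i-1}e^{-b_2x/b_1}$ and $x^{i-1}e^{-x}$, up to a known factor. We can thus restrict $x$ between inverse-polynomial and polynomial limits. There the logarithm of the integrand has a polynomial Lipschitz constant, so a Riemann sum of polynomial length suffices. A Riemann sum in $\log s$ computes $\psi(u)$ in the same way when $|\log u|$ is polynomially bounded.

Finally, the integrand in (4) is within a factor $C^n$ of its Dirichlet counterpart, which is proportional to $u^n(1+u)^{-n-c}$. Hence a polynomial range of $\log u$ suffices. Integration by parts gives $u\tau_{i+1}\le i\tau_i$, and also $u\psi'(u)\le c$. The logarithm of the integrand is therefore $(n+c)$-Lipschitz in $\log u$. One more Riemann sum gives $Q_{\mathbf n}$ with the required relative error in polynomial time. $\square$

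### A.4 Proof of Theorem 3

Take the data set $D^+$ of Appendix A.2, let $N$ be its size, and replace each observation with label $h$ by the number $Nh$. Let $h_i$ be the label of observation $i$, and let $\mathcal C^*$ be the partition by labels. Integrating out the atoms, the likelihood of a partition $\mathcal C$ is proportional to

$$
e^{-N^2\mathcal E(\mathcal C)/2}\prod_{B\in\mathcal C}(1+|B|)^{-1/2},
\qquad
\mathcal E(\mathcal C)=\sum_{B\in\mathcal C}\min_v\Big\{v^2+\sum_{i\in B}(h_i-v)^2\Big\}.
$$

Call the minimizing $v$ the centre of $B$. Clearly $\mathcal E(\mathcal C^*)\le\sum_{h=1}^kh^2$.

Suppose $\mathcal E(\mathcal C)\le\sum_hh^2+1/4$, which is at most $k^3$. Each cluster contributes at least $1/2$, so there are at most $2k^3$ clusters. Each label $h$ occurs at least $2k^{12}$ times. Hence some cluster contains at least $k^9$ copies of $h$, and its centre is within $k^{-3}$ of $h$. These $k$ clusters are distinct, and their squared centres sum to at least $\sum_hh^2-2/k$. An additional cluster, or an observation in the cluster of another label, would add at least $1/2$. Therefore $\mathcal C=\mathcal C^*$.

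By (5) and Lemma 4(a), the prior probability of $\mathcal C^*$ is at least $e^{-CN\log N}$, uniformly in $H>k$. The posterior odds against $\mathcal C^*$ are thus at most $e^{CN\log N-N^2/8}$, which tends to zero.

Given $\mathcal C^*$, the root weights have the posterior (6) for $D^+$. If label $h$ occurs $N_h$ times, its atom is normal with mean $NhN_h/(N_h+1)$ and variance $1/(N_h+1)$. By Lemma 4, the unoccupied atoms have expected total mass $o(1)$.

Rounding a predictive draw of $Y/N$ to the nearest integer therefore gives the predictive distribution of Appendix A.2, up to $o(1)$ in total variation. The same test applies, and a polynomial-time sampler with error $\varepsilon$ would give NP = RP. $\square$
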